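# Sharp Uniform-in-Time Propagation of Chaos in Rényi Divergence for Mean Field Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient training of a two-layer network of width $N$ is usually analyzed through its mean field limit, in which the neurons are independent. To transfer estimates on rare events from the limit to the finite network, one needs this approximation in Rényi divergence. The known sharp Rényi estimates concern bounded time intervals or weak interactions. We prove that, for a convex loss and at every positive temperature, the Rényi divergence of any fixed order $q$ between $k$ neurons and their independent limit is $O(k^2/N^2)$, uniformly in time and in the dimension, provided that $k\le cN/q$. Both the rate and the threshold $N/q$ are optimal. For the whole network, the divergence is bounded independently of $N$ up to an order that grows exponentially with the training time.

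**AMS Subject Classifications.** 60K35, 68T07, 35Q84.

## 1 Introduction

### 1.1 Problem Background and Setting

Mean field theory turns the training of a wide two-layer network into a convex problem over probability measures [17]. Its conclusions apply to an actual network only if the neurons stay close to independent throughout training. This property is called propagation of chaos.

**Definition 1.1 (Mean field network).** Let $\omega=(z,y)$ be a data point, and let $\langle\cdot\rangle$ denote the average over its distribution. Let $h_\omega(x)$ be the output at $z$ of a neuron with parameter $x\in\mathbb R^d$, and let $\ell_\omega(s)$ be the loss of the prediction $s$. The risk of a probability measure $\mu$ and its potential function are
$$F(\mu):=\Big\langle \ell_\omega\Big(\int h_\omega\,d\mu\Big)\Big\rangle,\qquad V[\mu](x):=\Big\langle \ell_\omega'\Big(\int h_\omega\,d\mu\Big)h_\omega(x)\Big\rangle .$$

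Training with weight decay $\lambda>0$ and temperature $\tau>0$ is described by
$$dX^i_t=-\Big(\lambda X_t^i+\nabla V\Big[\tfrac1N\textstyle\sum_j\delta_{X^j_t}\Big](X_t^i)\Big)dt+\sqrt{2\tau}\,d\mathsf B^i_t,\qquad 1\le i\le N.\tag{1.1}$$
The $\mathsf B^i$ are independent Brownian motions, and the $X_0^i$ are independent with law $\mu_0$. The limit $N\to\infty$ is the mean field Langevin dynamics
$$\partial_t\mu_t=\nabla\cdot\big(\mu_t(\lambda x+\nabla V[\mu_t])\big)+\tau\Delta\mu_t.\tag{1.2}$$
We compare the law $P_t^{N,k}$ of $(X_t^1,\dots,X_t^k)$ with $\mu_t^{\otimes k}$.

**Definition 1.2 (Rényi divergence).** For $P=w\nu$ and $q>1$,
$$R_q(P|\nu):=\frac1{q-1}\log\int w^q\,d\nu .$$
We let $R_1$ be the relative entropy $\mathrm{KL}$.

The divergence $R_q$ is nondecreasing in $q$, and it is an increasing function of the Csiszár type Tsallis entropy $(q-1)^{-1}\int(w^q-1)\,d\nu$. Hölder's inequality gives
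$$P(E)\le\big(e^{R_q(P|\nu)}\,\nu(E)\big)^{1-1/q}.\tag{1.3}$$
Thus a Rényi bound preserves exponentially small failure probabilities, which a relative entropy bound does not.

We review the earlier results. Chizat [9] and Nitanda, Wu and Suzuki [19] proved exponential convergence of (1.2) for convex losses. Chen, Ren and Wang [7] proved uniform-in-time propagation of chaos in this setting, in Wasserstein distance and relative entropy.

The optimal rate for $k$ particles is $k^2/N^2$. Lacker [15] found it by estimating the relative entropy of $k$ particles through that of $k+1$ particles. Lacker and Le Flem [16] made this hierarchy uniform in time when the dissipation dominates the interaction. Arnese and Lacker [2] treated interactions that are not pairwise, and obtained a uniform-in-time result for (1.1) in a displacement convex regime. Ren and Wang [20] obtained sharp entropy bounds for stationary laws.

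Less is known for $q>1$. Hess-Childs and Rowan [13] treated $q=2$ for bounded pair interactions, with constants that grow in time. The closest work is that of Zhang [23]. It gives the rate $N^{-2}$ in Rényi divergence, up to logarithms, for the stationary law under a weak interaction condition. To our knowledge, the following question has remained open.

> Does sharp propagation of chaos hold in Rényi divergence along the whole training trajectory, without a condition on the temperature or the weight decay?

There are two difficulties. First, at low temperature the interaction is stronger than the dissipation, so the hierarchy loses the sharp rate. Second, entropy methods start from a bound on all $N$ particles. For large $q$ that bound is false, as we will show.

We address the second difficulty with a mixed norm of the likelihood ratio. It has exponent $q$ in the $k$ observed neurons and an exponent close to $1$ in the others. For the first difficulty, we freeze the potential at $V[\mu_t]$ and view the equation of $k$ neurons as a linear Fokker–Planck equation with a drift error. We bound this error directly by a mutual information argument, without iterating over $k$. The dissipation of a symmetrized Tsallis entropy then gives the result.

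Our contributions are as follows.

- We prove the uniform-in-time rate $k^2/N^2$ for every Rényi order and all $\lambda,\tau>0$, with constants independent of $d$.
- We show that the number of neurons for which this holds is of order $N/q$ in the worst case.
- We bound the divergence of the whole network for orders $q\le 1+ce^{ct}$.

| Reference | Order | Time range | Setting |
|---|---|---|---|
| [16], [2] | $q=1$ | all times | weak interaction or displacement convexity |
| [13] | $q=2$ | bounded times | bounded pair interaction |
| [23] | $q>1$ | stationary law | weak interaction |
| *This paper* | every $q\ge1$ | all times | convex loss, any $\lambda,\tau>0$ |

Section 2 states the assumptions and theorems. Section 3 collects the auxiliary lemmas, and Section 4 proves the theorems. Appendix A contains the estimates on the mean field flow.

### 1.2 Notations

We identify measures with their densities and write $P_t^N:=P_t^{N,N}$ and $V_t:=V[\mu_t]$. For a probability measure $\rho$ and a measure $\Gamma$ of mass at most one, $\mathrm{KL}(\rho|\Gamma):=\int\log(\rho/\Gamma)\,d\rho\ge0$.

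We set $\mathrm{Ent}_\nu(f):=\int f\log f\,d\nu-\int f\,d\nu\,\log\int f\,d\nu$. A probability measure $\nu$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(\Lambda)$ if
$$\mathrm{Ent}_\nu(g^2)\le\Lambda\int|\nabla g|^2d\nu\quad\text{for all smooth } g.$$

Let $m=m_{\omega,t}:=\int h_\omega\,d\mu_t$. For $S\subset\{1,\dots,N\}$, define
$$\delta_S[\psi]:=\frac1N\sum_{i\in S}\Big(\psi(x_i)-\int\psi\,d\mu_t\Big),\qquad \delta_S:=\delta_S[h_\omega],\qquad\delta:=\delta_{\{1,\dots,N\}}.$$
Thus $\delta$ is the difference between the outputs of the finite and the infinite network. The error in linearizing the loss is
$$\beta(s):=\ell_\omega(m+s)-\ell_\omega(m)-\ell_\omega'(m)s .$$
We suppress the dependence of $\delta_S$ and $\beta$ on $(\omega,t)$. Finally,
$$I:=\{1,\dots,k\},\qquad J:=\{k+1,\dots,N\},\qquad\theta:=k/N.$$

## 2 Preliminaries and Main Theorem

**Assumption 2.1.** There is $K\ge1$ such that the following hold for all $\omega$.

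- **(H)** $|h_\omega|\le1$ and $|\nabla h_\omega|\le K$.
- **(L)** On $[-1,1]$, the loss $\ell_\omega$ is convex and $|\ell_\omega'|,|\ell_\omega''|,|\ell_\omega'''|\le K$.
- **(I)** $\mu_0=e^{-U}\gamma$, where $\gamma:=\mathcal N(0,\frac\tau\lambda I_d)$ and $|U|,|\nabla U|\le K$.
- **(S)** The functions $h_\omega$, $\ell_\omega|_{[-1,1]}$ and $U$ are smooth, and each of their derivatives is bounded uniformly in $\omega$.

An example is $h_\omega(x)=\tanh(x_0)\tanh(x'\cdot z)$ with bounded data, the squared or logistic loss, and $\mu_0=\gamma$. Any output scale can be absorbed into $\ell_\omega$.

The positive constants $a,c,C$ below depend only on $(K,\lambda,\tau)$, and $c,C$ may change from line to line. The bounds in (S) do not enter them.

Replacing $X_t$ by $\sqrt{\lambda/\tau}\,X_{t/\lambda}$ and $\ell_\omega$ by $\ell_\omega/\tau$ reduces everything to $\lambda=\tau=1$, with a new $K$. We use this normalization in Proposition 2.2 and in all proofs. Then (1.2) reads
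$$\partial_t\mu_t=\nabla\cdot(\mu_tu_t),\qquad u_t:=\nabla\log\mu_t+x+\nabla V_t.\tag{2.1}$$

**Proposition 2.2.** Under Assumption 2.1, equations (1.1) and (1.2) have unique solutions with the following properties.

- (a) For fixed $N$ and on bounded time intervals, $\mu_t/\gamma$ and $P^N_t/\gamma^{\otimes N}$ are bounded above and away from zero. Their spatial derivatives are bounded, and their time derivatives grow at most linearly in space.
- (b) $\|\log(\mu_t/\gamma)\|_\infty\le C$ for all $t\ge0$.
- (c) $\|u_t\|_\infty\le Ce^{-at}$ for all $t\ge0$.

The proof, given in Appendix A, combines the convergence theorem of [9, 19] with the Feynman–Kac formula and reflection coupling. Property (a) justifies every differentiation under the integral and every integration by parts below.

**Theorem 2.3 (Main Theorem).** Let Assumption 2.1 hold and let $\lambda,\tau>0$. There are $c,C>0$, depending only on $(K,\lambda,\tau)$, such that the following hold for all $t\ge0$, $q\ge1$ and $1\le k\le N$.

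(i) If $q^2k\le cN$, then
$$R_q(P_t^{N,k}|\mu_t^{\otimes k})+R_q(\mu_t^{\otimes k}|P_t^{N,k})\le C\,\frac{qk^2}{N^2}.$$

(ii) If $qk\le cN$, then $R_q(P_t^{N,k}|\mu_t^{\otimes k})\le Cq$.

(iii) If $q\le1+ce^{ct}$, then $R_q(P_t^{N}|\mu_t^{\otimes N})\le C$.

Together, (i) and (ii) give
$$\sup_{t\ge0}R_q(P_t^{N,k}|\mu_t^{\otimes k})\le Cq^5\,\frac{k^2}{N^2}\qquad\text{whenever }k\le cN/q.\tag{2.2}$$
Also, (iii), (1.3) and Hoeffding's inequality show that, at any given time and input, the two networks differ by more than $\varepsilon$ with probability at most $Ce^{-cN\varepsilon^2}$.

**Theorem 2.4 (Optimality).** Let $d=\lambda=\tau=1$, $h_\omega=\sin$, $\ell_\omega(s)=s^2/2$ and $\mu_0=\gamma$. Let $c$ be as in Theorem 2.3. There are absolute constants $c',C',T>0$ such that:

(i) If $N\ge C'$, $q\ge2$ and $2\le k\le cN/q^2$, then $\sup_tR_q(P_t^{N,k}|\mu_t^{\otimes k})\ge c'qk^2/N^2$.

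(ii) If $q>1$ and $C'N/q\le k\le N$, then $R_q(P_T^{N,k}|\mu_T^{\otimes k})\ge c'k^2/N-C'$.

For a fixed large $q$, the divergence in this example therefore changes from bounded to linear in $N$ as $k/N$ passes from $c/q$ to $C'/q$.

We do not claim that the power $q^5$ in (2.2) is optimal. The constants also deteriorate very quickly as $\tau\to0$, and we have not optimized them.

## 3 Some Auxiliary Lemmas

The first lemma lists known facts; see [3, 4, 12, 14].

**Lemma 3.1 (Standard inequalities).**

(a) The standard Gaussian satisfies $\mathrm{LSI}(2)$. If $\nu$ satisfies $\mathrm{LSI}(\Lambda)$, then so does $\nu^{\otimes n}$, and $\mathrm{Var}_\nu(g)\le\frac\Lambda2\int|\nabla g|^2d\nu$. Moreover, the probability measure proportional to $e^{-\psi}\nu$ satisfies $\mathrm{LSI}(\Lambda e^{\sup\psi-\inf\psi})$ (Holley–Stroock criterion).

(b) $\int f\,d\rho\le\mathrm{KL}(\rho|\Gamma)+\log\int e^f\,d\Gamma$.

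(c) $\mathrm{KL}(\rho|\nu^{\otimes n})\le\sum_i\int\mathrm{KL}(\rho(\cdot|x_{-i})|\nu)\,d\rho$, where $x_{-i}$ denotes all coordinates except $x_i$.

(d) If $|\psi|\le b$, then $\int\exp\big(N^2\delta_S[\psi]^2/(4b^2|S|)\big)\,d\mu_t^{\otimes S}\le2$. This follows from Hoeffding's lemma.

By (a) and Proposition 2.2(b), every $\mu_t^{\otimes n}$ satisfies $\mathrm{LSI}(C)$. By (b), (d) and Jensen's inequality in $\omega$, if $|\psi_\omega|\le b$ and $\Gamma\le\mu_t^{\otimes S}$, then
$$\int N\langle\delta_S[\psi_\omega]^2\rangle\,d\rho\le4b^2\,\frac{|S|}N\,\big(\mathrm{KL}(\rho|\Gamma)+1\big).\tag{3.1}$$
Assumption (L) gives, whenever $m+s\in[-1,1]$,
$$0\le\beta(s)\le\min\{s\beta'(s),\tfrac K2s^2\},\qquad|\beta'(s)|\le K|s|,\qquad|\partial_m\beta(s)|\le \tfrac K2s^2.\tag{3.2}$$
Here $\partial_m\beta(s)=\ell_\omega'(m+s)-\ell_\omega'(m)-\ell''_\omega(m)s$. We also put
$$\psi_\omega:=\nabla h_\omega\cdot u_t,\qquad\text{so that}\quad|\psi_\omega|\le Ce^{-at},\qquad\dot m=-\int\psi_\omega\,d\mu_t.\tag{3.3}$$

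On a product space, let $\mathbf u$ be the vector field with components $u_t(x_i)$, and let $D_t:=\partial_t-\mathbf u\cdot\nabla$. The potential in (1.1) equals $V_t+\langle\beta'(\delta)h_\omega\rangle$. The Fokker–Planck equation of (1.1) is therefore
$$\partial_tP_t^N=\sum_{i=1}^N\nabla_i\cdot\Big(P_t^N\Big[u_t(x_i)+\nabla_i\log\frac{P_t^N}{\mu_t^{\otimes N}}+\langle\beta'(\delta)\nabla h_\omega(x_i)\rangle\Big]\Big).\tag{3.4}$$

The next lemma is the dissipation identity for Csiszár entropies [6], with a moving reference measure and a drift error. For a fixed linearized network potential, Akiyama [1] combines this identity with the Holley–Stroock criterion.

**Lemma 3.2 (Dissipation of Csiszár entropies).** Let $\nu:=\mu_t^{\otimes k}$ and $w:=P_t^{N,k}/\nu$. Define $B=(B_i)_{i\in I}$ by
$$B_i(x_I):=\big\langle\mathbb E[\beta'(\delta)\,|\,X_t^I=x_I]\,\nabla h_\omega(x_i)\big\rangle .$$
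Then $\partial_tP_t^{N,k}=\nabla\cdot\big(P_t^{N,k}(\mathbf u+\nabla\log w+B)\big)$. For every $\varphi\in C^2((0,\infty))$,
$$\frac d{dt}\int\varphi(w)\,d\nu=-\int w^2\varphi''(w)\,\nabla\log w\cdot(\nabla\log w+B)\,d\nu .$$

*Proof.* Integrating (3.4) over $x_J$ gives the first claim. Since $\partial_t\nu=\nabla\cdot(\nu\mathbf u)$, we have
$$\nu D_tw=\nabla\cdot\big(w\nu(\nabla\log w+B)\big),\qquad\frac d{dt}\int\varphi(w)\,d\nu=\int\varphi'(w)D_tw\,d\nu .$$
An integration by parts finishes the proof. ∎

For $0\le k<N$, we describe the unobserved neurons by the reference measure
$$\Gamma:=e^{-A}\mu_t^{\otimes J},\qquad A:=N\langle\beta(\delta_J)\rangle\ge0 .$$
This is an unnormalized modulated Gibbs measure in the sense of [5, 21]. The proof of part (a) below follows the conditioning argument of [7].

**Lemma 3.3 (Properties of $\Gamma$).** Let $\rho$ be a smooth positive probability density on $(\mathbb R^d)^J$.

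(a) $\mathrm{KL}(\rho|\Gamma)\le C\int|\nabla\log(\rho/\Gamma)|^2d\rho+C$.

(b) $\partial_t\Gamma=\nabla\cdot(\Gamma\mathbf u)-\Psi\Gamma$, where $\Psi:=D_tA$ satisfies $\int|\Psi|\,d\rho\le Ce^{-at}(\mathrm{KL}(\rho|\Gamma)+1)$.

*Proof.* (a) Let $\rho_i$ and $\Gamma_i$ be the normalized conditional laws of $x_i$ given $x_{-i}$. Changing $x_i$ changes $\delta_J$ by at most $2/N$, and hence $A$ by at most $4K$. By Holley–Stroock, $\Gamma_i$ satisfies $\mathrm{LSI}(C)$. Thus
$$\sum_{i\in J}\int\mathrm{KL}(\rho_i|\Gamma_i)\,d\rho\le C\int|\nabla\log(\rho/\Gamma)|^2d\rho .$$
Let $A_i:=\int A\,\mu_t(dx_i)$. Jensen's inequality gives $\log\int e^{-A}\mu_t(dx_i)\ge-A_i$, so
$$\mathrm{KL}(\rho_i|\Gamma_i)\ge\mathrm{KL}(\rho_i|\mu_t)+\int(A-A_i)\,d\rho_i .$$
By Taylor's formula, $A-A_i\ge\langle\beta'(\delta_J)(h_\omega(x_i)-m)\rangle-2K/N$. Summing and using (3.2),
$$\sum_{i\in J}(A-A_i)\ge N\langle\beta'(\delta_J)\delta_J\rangle-2K\ge A-2K .$$
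Lemma 3.1(c) now yields
$$\sum_{i\in J}\int\mathrm{KL}(\rho_i|\Gamma_i)\,d\rho\ge\mathrm{KL}(\rho|\mu_t^{\otimes J})+\int A\,d\rho-2K=\mathrm{KL}(\rho|\Gamma)-2K .$$

(b) The equation follows from (2.1). By (3.3), $D_t\delta_J=-\delta_J[\psi_\omega]$. Therefore
$$\Psi=N\big\langle-\beta'(\delta_J)\,\delta_J[\psi_\omega]+\dot m\,\partial_m\beta(\delta_J)\big\rangle .$$
By (3.2) and (3.3), $|\Psi|\le CN\langle|\delta_J|\,|\delta_J[\psi_\omega]|+e^{-at}\delta_J^2\rangle$. Apply the Cauchy–Schwarz inequality and (3.1). ∎

We now introduce the mixed norm. Fix $q\ge2$ and a continuous, piecewise $C^1$ exponent $p=p(t)>1$. The use of a moving exponent goes back to Gross [12]. With $\nu=\mu_t^{\otimes k}$, set
$$W:=\frac{P_t^N}{\nu\otimes\Gamma},\qquad M(x_I):=\Big(\int W^p\,d\Gamma\Big)^{1/p},\qquad Y(t):=\frac1q\log\int M^q\,d\nu .$$
Let $\sigma$ be the probability measure under which $x_I$ has law $e^{-qY}M^q\nu$, and $x_J$ has conditional law $(W/M)^p\,\Gamma$. Its marginal and conditional entropies are
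$$H_I:=\mathbb E_\sigma\log(e^{-qY}M^q)\ge0,\qquad H_J:=\mathbb E_\sigma\log\big((W/M)^p\big)\ge0 .$$
When $k=0$, $M$ is a number, $Y=\log M$, and $H_I=\theta=0$.

**Lemma 3.4 (Evolution of the mixed norm).** Suppose that either $k=0$, or $p\le2$ and $q\theta\le1$. Then $Y\le H_I+H_J$. Moreover, there are $\kappa,C_1>0$, depending only on $K$, such that
$$\begin{aligned}Y'\le{}&\frac{H_J}{p^2}\Big[p'-(p-1)\big(\kappa-C_1pe^{-at}\big)\Big]-\frac{\kappa}{q}H_I\\&+C_1\theta\,(H_I+qH_J+q)+C_1\Big(\frac1p+e^{-at}\Big).\end{aligned}\tag{3.5}$$

*Proof.* Let $G:=\nu\otimes\Gamma$ and $L:=\log W$. Since $\int W\,dG=1$, Lemma 3.1(b) gives $\mathbb E_\sigma L\le\mathrm{KL}(\sigma|G)=H_I+H_J$. Also $\mathbb E_\sigma L=Y+H_I/q+H_J/p\ge Y$. This proves the first claim.

*The derivative of $Y$.* Equation (3.4) can be written as $\partial_tP_t^N=\nabla\cdot(P_t^N(\mathbf u+\nabla L+b))$, where
$$b_i:=\langle\beta'(\delta)\nabla h_\omega(x_i)\rangle\quad(i\in I),\qquad b_i:=\langle(\beta'(\delta)-\beta'(\delta_J))\nabla h_\omega(x_i)\rangle\quad(i\in J).$$
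By Lemma 3.3(b),
$$D_tW=\Psi W+G^{-1}\nabla\cdot\big(WG(\nabla L+b)\big).$$
For frozen $p$, the same lemma gives $D_t(M^p)=\int(D_t(W^p)-\Psi W^p)\,d\Gamma$. Direct differentiation gives $\partial_pY=H_J/p^2$. Hence
$$\begin{aligned}Y'&=\frac{p'}{p^2}H_J+e^{-qY}\int M^{q-p}\Big(W^{p-1}D_tW-\frac1p\Psi W^p\Big)dG\\&=\frac{p'}{p^2}H_J+\frac{p-1}p\,\mathbb E_\sigma\Psi-\mathbb E_\sigma\Big[\big((p-1)\nabla L+(q-p)\nabla\log M\big)\cdot(\nabla L+b)\Big].\end{aligned}$$

Since $\Gamma$ does not depend on $x_I$, we have $\nabla\log M=\mathbb E_\sigma[\nabla_IL\,|\,x_I]$. Consequently,
$$\mathbb E_\sigma[\nabla\log M\cdot\nabla_IL]=\mathbb E_\sigma|\nabla\log M|^2\le\mathbb E_\sigma|\nabla_IL|^2 .$$
When $k\ge1$ we have $q\ge p$, and when $k=0$ the terms involving $I$ are absent. By Young's inequality, the last term of $Y'$ is therefore at most
$$-\frac{p-1}2\mathbb E_\sigma|\nabla_JL|^2-\frac{q-1}2\mathbb E_\sigma|\nabla\log M|^2+\frac{p-1}2\mathbb E_\sigma|b_J|^2+\frac{q-1}2\mathbb E_\sigma|b_I|^2 .$$

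*Estimates of the terms.* Apply Lemma 3.3 conditionally on $x_I$, and the LSI for $\nu$. This gives
$$H_J\le Cp^2\,\mathbb E_\sigma|\nabla_JL|^2+C,\qquad\mathbb E_\sigma|\Psi|\le Ce^{-at}(H_J+1),\qquad H_I\le Cq^2\,\mathbb E_\sigma|\nabla\log M|^2 .$$
Since $\delta=\delta_I+\delta_J$, we have $|b_J|^2\le CN\langle\delta_I^2\rangle$ and $|b_I|^2\le C\theta N\langle\delta_I^2+\delta_J^2\rangle$. By (3.1),
$$\mathbb E_\sigma|b_J|^2\le C\theta(H_I+1),\qquad\mathbb E_\sigma|b_I|^2\le C\theta(\theta H_I+H_J+1).$$
If $k=0$, then $b=0$. Otherwise $p\le2$ and $q\theta\le1$, so the terms containing $b$ contribute at most $C\theta(H_I+qH_J+q)$. Using $q-1\ge q/2$, we obtain (3.5). ∎

## 4 Proof of the Main Theorem

We prove (iii) and (ii) first, then (i), and finally Theorem 2.4. Since $R_q$ is nondecreasing in $q$, it suffices to prove (i) and (ii) for $q\ge2$, after decreasing $c$.

### 4.1 Bounds Independent of the Width

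Choose $t_0\ge0$ with $2C_1e^{-at_0}\le\kappa/2$, and set
$$p(t):=1+\frac1{2K}e^{-2C_1t}\quad(0\le t\le t_0),\qquad p_1:=p(t_0).$$
On $[0,t_0]$, the bracket in (3.5) is at most $-\kappa(p-1)$. At time zero we have $W=e^A$. Thus (3.2), Lemma 3.1(d) and Jensen's inequality give
$$M^{p(0)}=\int e^{A/(2K)}\,d\mu_0^{\otimes J}\le2,\qquad Y(0)\le\log2 .$$

**Proof of (iii).** Take $k=0$ and $r:=\min\{a,\kappa/2\}$. For $t\ge t_0$, set $p(t):=1+(p_1-1)e^{r(t-t_0)}$. Then $pe^{-at}\le2e^{-at_0}$, so the bracket in (3.5) remains nonpositive.

Hence $Y'\le C_1(1/p+e^{-at})$. The right side is integrable on $[0,\infty)$, so $Y\le C$. Since $A\ge0$,
$$\int\Big(\frac{P_t^N}{\mu_t^{\otimes N}}\Big)^pd\mu_t^{\otimes N}=\int W^pe^{-pA}\,d\mu_t^{\otimes N}\le\int W^p\,d\Gamma=e^{pY}.$$
Therefore $R_{p(t)}(P_t^N|\mu_t^{\otimes N})\le Cp_1/(p_1-1)$. Since $p(t)\ge1+ce^{ct}$ for all $t\geq 0$, claim (iii) follows.

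**Proof of (ii).** Take $k\ge1$ and keep $p(t):=p_1$ for $t\ge t_0$. At all times, the first term in (3.5) is at most $-\kappa(p_1-1)H_J/8$.

If $q\theta\le c$ with $c$ small, the negative terms absorb $C_1\theta(H_I+qH_J)$. Thus
$$Y'\le-\frac cq(H_I+H_J)+C\le-\frac cqY+C,$$
and $Y\le Cq$ for all $t$. Since $\Gamma$ has mass at most one, $w=\int W\,d\Gamma\le M$. Therefore
$$R_q(P_t^{N,k}|\mu_t^{\otimes k})\le \frac{qY}{q-1}\le Cq .$$

### 4.2 Size of the Drift Error

Let $1\le k\le N/4$. All expectations in this subsection are under $P_t^N$. We show that the field $B$ of Lemma 3.2 satisfies, uniformly in $t$,
$$\mathbb E\exp\big(c|B|^2/\theta\big)\le2,\qquad\mathbb E|B|^2\le C\theta^2.\tag{4.1}$$

**Exponential moment.** By (iii), $P_t^N/\mu_t^{\otimes N}$ is bounded in $L^{1+c}(\mu_t^{\otimes N})$. Hölder's inequality and Lemma 3.1(d) give $\mathbb E\exp(cN^2\delta_S^2/|S|)\le C$. After decreasing $c$, Jensen's inequality gives
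$$\mathbb E\exp\big(cN^2\delta_S^2/|S|\big)\le2\qquad\text{for all }S\neq\emptyset,\ \omega,\ t.\tag{4.2}$$
Since $|B|^2\le Ck\,\mathbb E[\langle\delta^2\rangle\,|\,X^I]$, the first claim of (4.1) follows by Jensen's inequality.

**Influence of $k$ neurons on the output.** Put $\bar\delta:=\mathbb E\delta$. We claim that, for every $\omega$,
$$\mathbb E\big(\mathbb E[\beta'(\delta)|X^I]-\beta'(\bar\delta)\big)^2\le Ck/N^2.\tag{4.3}$$

Let $\mathsf D_j:=\mathrm{KL}(P_t^{N,j}|\mu_t^{\otimes j})$ and $\mathsf D_0:=0$. By the chain rule,
$$\mathsf D_j-\mathsf D_{j-1}=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^j|X^1,\dots,X^{j-1})\,\big|\,\mu_t\big).$$
These increments are nonnegative. They are nondecreasing in $j$, by exchangeability and convexity of $\mathrm{KL}$. Since $\mathsf D_N\le C$ by (iii), each increment with $j\le3N/4$ is at most $C/N$.

Let $n:=\lfloor N/2\rfloor$ and $S:=\{k+1,\dots,k+n\}$. The mutual information between $X^I$ and $X^S$ is then
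$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^S|X^I)\,\big|\,\mathrm{Law}(X^S)\big)=\mathsf D_{k+n}-\mathsf D_n-\mathsf D_k\le Ck/N .$$
We convert this into a bound on conditional means, as in [22]. The sub-Gaussian estimate (4.2) implies $\mathbb Ee^{s(\delta_S-\mathbb E\delta_S)}\le e^{Cs^2/N}$ for all real $s$. Apply Lemma 3.1(b) to $\mathrm{Law}(X^S|X^I)$ and optimize over $s$. We obtain
$$\big(\mathbb E[\delta_S|X^I]-\mathbb E\delta_S\big)^2\le\frac CN\,\mathrm{KL}\big(\mathrm{Law}(X^S|X^I)\,\big|\,\mathrm{Law}(X^S)\big).$$
By exchangeability, $\mathbb E[\delta_J|X^I]=\frac{N-k}n\mathbb E[\delta_S|X^I]$. Hence $\mathrm{Var}(\mathbb E[\delta_J|X^I])\le Ck/N^2$.

Exchangeability and (4.2) also give $\mathrm{Cov}(h_\omega(X^1),h_\omega(X^2))\le2\,\mathrm{Var}(\delta)\le C/N$. Thus $\mathrm{Var}(\delta_I)\le Ck/N^2$, and so
$$\mathrm{Var}(\mathbb E[\delta|X^I])\le Ck/N^2 .$$
Finally, Taylor's formula and (4.2) give
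$$|\beta'(\delta)-\beta'(\bar\delta)-\beta''(\bar\delta)(\delta-\bar\delta)|\le K(\delta-\bar\delta)^2,\qquad\mathbb E(\delta-\bar\delta)^4\le C/N^2 .$$
This proves (4.3).

**Bias of the output.** We next show that
$$|\bar\delta|\le C/N\qquad\text{for all }\omega,t.\tag{4.4}$$
Weak error estimates of this order are obtained in [10] by other methods. We use a modulated free energy [5].

Let $\rho:=P_t^{N,1}$, so that $\bar\delta=\int h_\omega\,d(\rho-\mu_t)$. Define
$$\Phi:=\langle\beta'(\bar\delta)h_\omega\rangle,\qquad v:=\nabla\log\frac\rho{\mu_t}+\nabla\Phi,\qquad\mathcal M:=\mathrm{KL}(\rho|\mu_t)+\langle\beta(\bar\delta)\rangle .$$
By Lemma 3.2 and (4.3) with $k=1$,
$$\partial_t\rho=\nabla\cdot\big(\rho(u_t+v+\xi)\big),\qquad \xi:=B-\nabla\Phi,\qquad\int|\xi|^2d\rho\le C/N^2 .$$
In particular,
$$\frac d{dt}\bar\delta=-\int\nabla h_\omega\cdot(v+\xi)\,d\rho-\int\psi_\omega\,d(\rho-\mu_t).$$
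Together with Lemma 3.2 for $\varphi(s)=s\log s$, this yields
$$\mathcal M'=-\int v\cdot(v+\xi)\,d\rho+\Big\langle-\beta'(\bar\delta)\int\psi_\omega\,d(\rho-\mu_t)+\dot m\,\partial_m\beta(\bar\delta)\Big\rangle .$$
By (3.2), (3.3) and Pinsker's inequality, the last term is at most $Ce^{-at}\|\rho-\mu_t\|_{L^1}^2\le Ce^{-at}\mathcal M$.

Since $|\Phi|\le2K$, the probability measure $\pi\propto e^{-\Phi}\mu_t$ satisfies $\mathrm{LSI}(C)$. Jensen's inequality and (3.2) then give
$$C\int|v|^2d\rho\ge\mathrm{KL}(\rho|\pi)\ge\mathrm{KL}(\rho|\mu_t)+\int\Phi\,d(\rho-\mu_t)=\mathrm{KL}(\rho|\mu_t)+\langle\beta'(\bar\delta)\bar\delta\rangle\ge\mathcal M .$$
Consequently,
$$\mathcal M'\le(-c+Ce^{-at})\mathcal M+C/N^2,\qquad\mathcal M(0)=0 .$$
Gronwall's inequality gives $\mathcal M\le C/N^2$ for all $t$, and Pinsker's inequality gives (4.4).

Since $|B|^2\le K^2k\,\langle\mathbb E[\beta'(\delta)|X^I]^2\rangle$, estimates (4.3) and (4.4) prove the second claim of (4.1).

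### 4.3 Sharp Rate for Every Order

Let $q\ge2$ and $q^2\theta\le c$. With $w$ and $\nu$ as in Lemma 3.2, define
$$\varphi(s):=s^q+s^{-q}-2,\qquad g:=w^{q/2}-w^{-q/2},\qquad\mathcal E(t):=\int\varphi(w)\,d\nu=\int g^2d\nu .$$
Both $\int w^qd\nu$ and $\int w^{-q}d\nu$ are at least $1$ by Jensen's inequality. Hence each is at most $1+\mathcal E$, and
$$R_q(P_t^{N,k}|\nu)\le\frac{\mathcal E}{q-1},\qquad R_q(\nu|P_t^{N,k})\le R_{q+1}(\nu|P_t^{N,k})\le\frac{\mathcal E}q .$$
It therefore suffices to prove $\mathcal E\le Cq^2\theta^2$. Since $\mathcal E(0)=0$, we work on the maximal interval starting at $0$ on which $\mathcal E\le1$.

**Coercivity.** Put $s:=\frac q2\log w$, so that $g=2\sinh s$. Since $q\ge2$, we have $2s\le q(w-1)\le2(e^s-1)$. Using also $1-s\le e^{-s}$, we get
$$|g-q(w-1)|\le2(\cosh s-1)\le g^2/4 .$$
As $\int(w-1)\,d\nu=0$, this gives $|\int g\,d\nu|\le\mathcal E/4$. Hence $\mathrm{Var}_\nu(g)\ge\mathcal E/2$. By Lemma 3.1(a),
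$$\mathrm{Ent}_\nu(g^2)+\mathcal E\le C\int|\nabla g|^2d\nu.\tag{4.5}$$

**Dissipation.** We have $w^2\varphi''(w)=q(q-1)w^q+q(q+1)w^{-q}$. Therefore
$$\frac{q^2}2(g^2+2)\le w^2\varphi''(w)\le2q^2(g^2+2),\qquad|\nabla g|^2=\frac{q^2}4(g^2+4)|\nabla\log w|^2 .$$
Lemma 3.2 and Young's inequality give
$$\mathcal E'\le-\frac12\int|\nabla g|^2d\nu+q^2\int(g^2+2)|B|^2d\nu .$$
If $w\ge1/2$, then $2\le4w$. If $w<1/2$, then $2\le g^2$. Thus $g^2+2\le2g^2+4w$, and (4.1) yields
$$\mathcal E'\le-\frac12\int|\nabla g|^2d\nu+2q^2\int g^2|B|^2d\nu+Cq^2\theta^2.\tag{4.6}$$

**Absorption of the error.** We use a change of measure, as in the Rényi analysis of [8]. Lemma 3.1(b) gives
$$\int g^2f\,d\nu\le\mathrm{Ent}_\nu(g^2)+\mathcal E\log\int e^fd\nu .$$
Apply this with $f=c|B|^2/\theta+\log w$ and with $f=-\log w$. In the first case, $\int e^fd\nu\le2$ by (4.1). In the second, $\int e^fd\nu\le(1+\mathcal E)^{1/q}\le2$. Adding the two inequalities and using (4.5), we find
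$$\int g^2|B|^2d\nu\le C\theta\int|\nabla g|^2d\nu .$$
For $q^2\theta$ small enough, (4.5) and (4.6) now imply
$$\mathcal E'\le-c\,\mathcal E+Cq^2\theta^2 .$$
Hence $\mathcal E\le Cq^2\theta^2$. This is at most $1/2$ when $q^2\theta$ is small, so by continuity the interval under consideration is $[0,\infty)$. Claim (i) follows, and Theorem 2.3 is proved. ∎

### 4.4 Optimality of the Rate and the Threshold

In the setting of Theorem 2.4, $\int\sin\,d\gamma=0$. Hence $\mu_t=\gamma$ for all $t$, and
$$dX_t^i=-(X_t^i+\delta\cos X^i_t)\,dt+\sqrt2\,d\mathsf B_t^i,\qquad\delta=\frac1N\sum_j\sin X_t^j .$$

**Proof of Theorem 2.4(i).** For fixed $N$, the law $P_t^N$ converges in total variation to $\Pi^N\propto e^{-N\delta^2/2}\gamma^{\otimes N}$. Let $s^2:=\int\sin^2d\gamma$.

As $N\to\infty$, the central limit theorem gives $\mathbb E_{\Pi^N}[N\delta^2]\to s^2/(1+s^2)$. Theorem 2.3(i) gives $\mathbb E_{\Pi^N}\sin^2x_1\to s^2$. By exchangeability,
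$$(N-1)\,\mathbb E_{\Pi^N}[\sin x_1\sin x_2]\to-\frac{s^4}{1+s^2}.$$

Let $Z:=k^{-1}\sum_{i\ne j\le k}\sin x_i\sin x_j$. Under $\nu=\gamma^{\otimes k}$, it has mean zero, and $\|Z\|_4\le C$ by Lemma 3.1(d). For large $N$, and then large $t$, Hölder's inequality in $L^p(\nu)$ gives
$$c\theta\le\Big|\int Z(w-1)\,d\nu\Big|\le C\|w-1\|_{4/3}\le C\|w-1\|_1^{1/2}\|w-1\|_2^{1/2}.$$
Theorem 2.3(i) with order $2$ gives $\|w-1\|_2\le C\theta$. Hence $\|w-1\|_1\ge c\theta$.

For $q\ge2$, we have $w^q\ge1+q(w-1)+\frac{q(q-1)}2(w-1)_+^2$. Therefore
$$\int w^q\,d\nu\ge1+\frac{q(q-1)}8\|w-1\|_1^2\ge1+cq^2\theta^2 .$$
Since $q\theta\le1$, taking logarithms proves the claim. ∎

**Proof of Theorem 2.4(ii).** For $j=1,2$,
$$\int\sin(jx)\sin x\,d\gamma=e^{-(1+j^2)/2}\sinh j,\qquad\int j\cos(jx)\cos x\,d\gamma=e^{-(1+j^2)/2}j\cosh j .$$
The vectors $(\sinh j,\,j\cosh j)$, $j=1,2$, are linearly independent. So there is a function $f=1+\varepsilon_1\sin x+\varepsilon_2\sin2x\ge1/2$ with
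$$\alpha:=\int f\sin\,d\gamma>0,\qquad\int f'\cos\,d\gamma=-\alpha .$$

Let $(O_t)$ be the Ornstein–Uhlenbeck semigroup. Set
$$f_t:=O_{T-t}f,\qquad\alpha_t:=\int f_t\sin\,d\gamma,\qquad\eta_t:=\int f_t'\cos\,d\gamma .$$
By continuity, we can fix $T>0$ such that $-\alpha_t\eta_t-\alpha_t^2/4\ge\alpha^2/2$ on $[0,T]$.

Let $\mathbb P$ be the path law of the particle system on $[0,T]$. Let $\mathbb Q$ be that of $N$ independent stationary Ornstein–Uhlenbeck processes, driven by Brownian motions $\mathsf B^i$. Girsanov's theorem gives
$$\log\frac{d\mathbb P}{d\mathbb Q}=-\sum_{i=1}^N\int_0^T\Big(\frac{\delta\cos X_t^i}{\sqrt2}\,d\mathsf B_t^i+\frac{\delta^2\cos^2X_t^i}4\,dt\Big).$$

Under $\mathbb Q_f:=\prod_{i\le k}f(X^i_T)\,\mathbb Q$, the particles are still independent. For $i\le k$, the variable $X_t^i$ has law $f_t\gamma$, and $\mathsf B^i$ acquires the bounded drift $\sqrt2\,(f_t'/f_t)(X^i_t)$. By independence,
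$$\mathbb E_{\mathbb Q_f}\Big[\delta\sum_{i\le k}\Big(\frac{f_t'\cos}{f_t}\Big)(X_t^i)\Big]\le\frac{k^2}N\alpha_t\eta_t+C,\qquad\mathbb E_{\mathbb Q_f}[N\delta^2]\le\frac{k^2}N\alpha_t^2+1 .$$
Hence $\mathbb E_{\mathbb Q_f}\log(d\mathbb P/d\mathbb Q)\ge ck^2/N-C$.

At time $T$, we have $w=\mathbb E_{\mathbb Q}[d\mathbb P/d\mathbb Q\,|\,X_T^I]$. The measures $\mathbb Q_f$ and $\mathbb Q$ have the same conditional law given $X_T^I$. Jensen's inequality therefore gives
$$\int\log w\,d(f\gamma)^{\otimes k}\ge ck^2/N-C .$$
By Lemma 3.1(b),
$$R_q(P_T^{N,k}|\gamma^{\otimes k})\ge\frac1q\log\int w^q\,d\gamma^{\otimes k}\ge\frac{ck^2}N-C-\frac kq\,\mathrm{KL}(f\gamma|\gamma).$$
If $qk\ge C'N$ with $C'$ large, the last term is at most $ck^2/(2N)$ in absolute value. This proves the claim. ∎

## A Appendix

### A.1 Estimates on the Mean Field Flow

We prove Proposition 2.2. A related use of the Feynman–Kac formula and reflection coupling appears in [18].

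**Solvability and property (a).** The drift is Lipschitz in $x$ and, for the Wasserstein distance, in $\mu$. Hence (1.1) and (1.2) are well posed, and $t\mapsto m_{\omega,t}$ is $C^1$ by Itô's formula. The function $f_t:=e^{V_t}\mu_t/\gamma$ satisfies
$$\partial_tf_t=\Delta f_t-(x+\nabla V_t)\cdot\nabla f_t+(\partial_tV_t)f_t,\qquad u_t=\nabla\log f_t.\tag{A.1}$$

The system (1.1) is reversible with respect to $\exp(-NF(\frac1N\sum_i\delta_{x_i}))\,\gamma^{\otimes N}$. The density of $P_t^N$ relative to this measure therefore solves the backward Kolmogorov equation of (1.1).

In both equations, the initial datum is bounded above and away from zero. The spatial derivatives of the datum, the drift and the zeroth order coefficient are bounded on bounded time intervals, and so is that coefficient itself. The Feynman–Kac formula and differentiation of the stochastic flow give (a).

**Property (b).** Let $\mathcal F(\mu):=F(\mu)+\mathrm{KL}(\mu|\gamma)$ and $j_t:=\|u_t\|_{L^2(\mu_t)}$. We use [9, Theorem 3.2 and (15)]. For convex $F$ with Lipschitz drift, if every probability measure proportional to $e^{-V[\mu]}\gamma$ satisfies $\mathrm{LSI}(\Lambda)$, then
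$$\frac d{dt}\mathcal F(\mu_t)=-j_t^2,\qquad\mathcal F(\mu_t)-\min\mathcal F\le e^{-4t/\Lambda}\big(\mathcal F(\mu_0)-\min\mathcal F\big).$$
The minimum exists because $F$ is bounded and weakly continuous. Holley–Stroock gives $\Lambda=2e^{2K}$, and the initial gap is at most $3K$.

Thus $\int_t^\infty j_s^2\,ds\le Ce^{-ct}$. By the Cauchy–Schwarz inequality on unit intervals, for $a>0$ small enough,
$$\int_0^\infty e^{as}j_s\,ds\le C.\tag{A.2}$$
We have $\partial_tV_t=\langle\ell_\omega''(m)\,\dot m\,h_\omega\rangle$ and $|\dot m|\le Kj_t$. Hence
$$\|\partial_tV_t\|_\infty+\|\nabla\partial_tV_t\|_\infty\le Cj_t .$$
The Feynman–Kac formula for (A.1) now gives
$$\|\log f_t\|_\infty\le\|\log f_0\|_\infty+C\int_0^\infty j_s\,ds\le C .$$
Since $|V_t|\le K$, property (b) follows.

**Property (c).** Let $S_{s,t}$ be the evolution operator of (A.1) without its last term. Then $S_{s,t}g(x)=\mathbb E\,g(Z_{t-s})$, where
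$$dZ_r=-(Z_r+\nabla V_{t-r}(Z_r))\,dr+\sqrt2\,d\mathsf B_r,\qquad Z_0=x .$$
Put $b:=K^2$, so that $\|\nabla V_t\|_\infty\le b$. Couple two copies of $Z$ by reflection, as in [11]. Until they meet, their distance $\varrho$ satisfies $d\varrho\le(2b-\varrho)\,dr+2\sqrt2\,d\mathsf W_r$ for a scalar Brownian motion $\mathsf W$.

The increasing function $\chi(\varrho):=\varrho+b^{-1}e^{4b^2}(1-e^{-b\varrho})$ satisfies $\varrho\le\chi(\varrho)\le(1+e^{4b^2})\varrho$. Moreover,
$$4\chi''+(2b-\varrho)\chi'\le2b\big(1-e^{4b^2-b\varrho}\big)-\varrho\le-\varrho/2 .$$
The last inequality is checked separately for $\varrho\le4b$ and $\varrho\ge4b$. By Itô's formula, $\mathbb E\chi(\varrho_r)$ decays exponentially. After decreasing $a$, we obtain
$$\mathrm{Lip}(S_{s,t}g)\le Ce^{-a(t-s)}\,\mathrm{Lip}(g).$$

Duhamel's formula reads $f_t=S_{0,t}f_0+\int_0^tS_{s,t}(f_s\,\partial_sV_s)\,ds$. It yields
$$e^{at}\,\mathrm{Lip}(f_t)\le C+C\int_0^te^{as}j_s\big(1+\mathrm{Lip}(f_s)\big)\,ds .$$
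By (A.2) and Gronwall's inequality, $\mathrm{Lip}(f_t)\le Ce^{-at}$. Since $f_t\ge c$ and $u_t=\nabla f_t/f_t$, property (c) follows. ∎
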